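\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\Le}{\mathcal{L}_{2e}}
\newcommand{\RH}{\mathbf{RH}_\infty}
\newcommand{\RL}{\mathbf{RL}_\infty}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A direct proof that stably invertible factorizations of\\
positive-negative multipliers are doubly-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Carrasco and Seiler on integral
quadratic constraints (IQCs): a factorization of a rational positive-negative
multiplier is doubly-hard if the factor and its inverse are both stable. The
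two finite-horizon inequalities are read off from one identity, which holds
because signals with disjoint supports are orthogonal. No state-space
realization, Riccati equation, dynamic game or auxiliary lemma is used. The
proof needs only semidefinite diagonal blocks, $\Pi_{11}\ge0$ and
$\Pi_{22}\le0$, and a bounded causal linear factor with a bounded causal
inverse. Under the same sign conditions, the argument also proves the
associated stability result for two bounded causal systems without factorizing
the multiplier, which need only be bounded and measurable.
\end{abstract}

\section{Motivation}

The IQC theorem of \citet{MR97} deduces the stability of a feedback loop from
two inequalities over the infinite horizon, one for each system, together with
a homotopy. Graph separation \citep{Safonov80,Teel96} needs no homotopy, but
asks for inequalities over every finite horizon. \citet{CS17} call a
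factorization $\Pi=\Psi^\sim M\Psi$ of the multiplier \emph{doubly-hard} when
it carries both inequalities from the first setting to the second. Their main
result, Theorem~2, states that this happens whenever $\Pi\in\RL$ is
positive-negative and $\Psi,\Psi^{-1}\in\RH$.

Their proof attaches a linear-quadratic game to a realization of $\Psi$ and
has three parts. The first truncated integral is bounded using the upper value
of the game \citep[Lemma~2]{Seiler15}. The second is bounded using the lower
value \citep[Lemma~2]{CS17}. Both values are then shown to vanish, by appeal
to \citet[Lemma~5]{Seiler15}. A minimax approach to finite-horizon IQCs
appears earlier in \citet{Megretski10}, and these results are still invoked in
recent work, even for constant multipliers \citep{BKAD26}.

A closely related line of work uses dissipation inequalities \citep{VS13,SV18}.
In particular, \citet[Lemma~6]{SV18} obtain a finite-horizon IQC whose
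terminal cost is the stabilizing solution of a Riccati equation. For rational
factors their lemma contains the first of the two inequalities, already under
the weaker condition $\Pi_{22}\le0$, so that weakening is due to
them.\footnote{The comparison is with the statement and state-space setting of
that lemma. I have not been able to consult the appendix containing its proof,
which may use a state-space form of the signal \eqref{eq:cont} below.}

This paper proves the whole theorem from the definitions. We truncate the
output of $\Psi$, pass the result through $\Psi^{-1}$, and use one component
of the resulting signal as a test input in the IQC. Continuing an input so as
to silence a filter is a known device: \citet{Goh96} uses it for one block of
a triangular factor, as recounted in \citet[Section~3]{CS17}. The point here
is that the whole filter can be silenced, by a signal that is allowed to leave
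the graph of the system. The cost of returning to the graph involves only one
diagonal block of $\Pi$, and so has a known sign.

Sections~\ref{sec:iqc} and~\ref{sec:hard} contain the definitions, and
Section~\ref{sec:main} contains the theorem and its complete proof. The rest
is supplementary. Section~\ref{sec:ex} shows that neither the invertibility
nor the sign hypothesis can be dropped. Section~\ref{sec:stab} applies the
same argument to feedback stability, and Section~\ref{sec:concl} concludes.

\section{IQCs and multipliers}\label{sec:iqc}

Signals are real and defined on $[0,\infty)$. The space $\Lt$ has inner
product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$, and $\Le$ is the space of
locally square integrable signals. The truncation $P_T$ sets a signal to zero
after time $T$, and $\|x\|_T=\|P_Tx\|$. We write $(v,w)$ for the signal
obtained by stacking $v$, of dimension $m$, on $w$, of dimension $l$.

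An operator $\Delta$ between $\Le$ spaces is \emph{causal} if, for every $T$,
inputs that agree on $[0,T]$ have outputs that agree on $[0,T]$. It is
\emph{bounded} if $\|\Delta u\|\le\gamma\|u\|$ for some $\gamma$ and all
$u\in\Lt$. Throughout, $\Delta_1:\Le^m\to\Le^l$ and $\Delta_2:\Le^l\to\Le^m$
are bounded and causal, and may be nonlinear.

A \emph{multiplier} is a bounded measurable Hermitian-valued function
$\Pi:j\mathbb{R}\to\mathbb{C}^{(m+l)\times(m+l)}$. With the unitary
normalization of the Fourier transform, its quadratic form is
\[
\sigma(x)=\int_{-\infty}^{\infty}\widehat{x}(j\omega)^*\,\Pi(j\omega)\,
\widehat{x}(j\omega)\,d\omega,\qquad x\in\Lt^{m+l}.
\]

\begin{definition}
The system $\Delta_1$ satisfies the \emph{IQC} defined by $\Pi$ if
\begin{equation}\label{eq:iqc1}
\sigma(u,\Delta_1u)\ge0\qquad\text{for all }u\in\Lt^m.
\end{equation}
The system $\Delta_2$ satisfies the \emph{inverse-graph IQC} with margin
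$\epsilon>0$ if
\begin{equation}\label{eq:iqc2}
\sigma(\Delta_2u,u)\le-\epsilon\|u\|^2\qquad\text{for all }u\in\Lt^l.
\end{equation}
\end{definition}

The multiplier is \emph{positive-negative} if its diagonal blocks satisfy
$\Pi_{11}(j\omega)\ge\delta I_m$ and $\Pi_{22}(j\omega)\le-\delta I_l$ for
some $\delta>0$ and all $\omega$. We need only the weaker property
\begin{equation}\label{eq:sign}
\sigma(v,0)\ge0\quad\text{and}\quad\sigma(0,w)\le0
\qquad\text{for all }v\in\Lt^m,\ w\in\Lt^l,
\end{equation}
which holds as soon as $\Pi_{11}\ge0$ and $\Pi_{22}\le0$.

\section{Hard and doubly-hard factorizations}\label{sec:hard}

A \emph{factorization} $(\Psi,M)$ of $\Pi$ consists of a bounded causal linear
operator $\Psi$ and a real symmetric matrix $M$ such that
\[
\sigma(x)=\ip{\Psi x}{M\Psi x}\qquad\text{for all }x\in\Lt^{m+l}.
\]
By Parseval's theorem, this covers the usual case $\Pi=\Psi^\sim M\Psi$, where
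$\Psi\in\RH$ and $\Psi^\sim(s)=\Psi(-s)^\top$. A factorization defines the
finite-horizon form
\[
\sigma_T(x)=\int_0^T(\Psi x)(t)^\top M\,(\Psi x)(t)\,dt,
\qquad x\in\Le^{m+l}.
\]

\begin{definition}[\citealp{CS17}]\label{def:dh}
The factorization is \emph{doubly-hard} if the following hold for all bounded
causal $\Delta_1$ and $\Delta_2$:
\begin{enumerate}
\item[(a)] \eqref{eq:iqc1} implies $\sigma_T(u,\Delta_1u)\ge0$ for all
$u\in\Le^m$ and $T>0$;
\item[(b)] \eqref{eq:iqc2} implies
$\sigma_T(\Delta_2u,u)\le-\epsilon\|u\|_T^2$, with the same $\epsilon$, for
all $u\in\Le^l$ and $T>0$.
\end{enumerate}
\end{definition}

A factorization with property (a) is called \emph{hard}. When $\Psi=I$ and
\eqref{eq:sign} holds, (a) follows by applying \eqref{eq:iqc1} to the input
$P_Tu$. This is the classical argument that a causal positive operator is
passive \citep{DV75}. The proof below is that argument with $P_T$ replaced by
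$\Psi^{-1}P_T\Psi$.

\section{Stably invertible factorizations}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\Pi$ be a multiplier satisfying \eqref{eq:sign}, and let $(\Psi,M)$ be a
factorization in which $\Psi$ has a bounded causal inverse. Then $(\Psi,M)$ is
doubly-hard. In particular, this is so if $\Pi\in\RL$ is positive-negative and
$\Psi,\Psi^{-1}\in\RH$.
\end{theorem}

\begin{proof}
Given $T>0$ and $x\in\Le^{m+l}$, put
\begin{equation}\label{eq:cont}
z=P_T\Psi x,\qquad (v,w)=\Psi^{-1}z .
\end{equation}
Since $\Psi^{-1}$ is bounded and causal, $(v,w)$ lies in $\Lt$ and agrees with
$x$ on $[0,T]$. If $h\in\Lt$ vanishes on $[0,T]$, then so does $\Psi h$,
whereas $z$ vanishes after $T$. There are therefore no cross terms in
\begin{equation}\label{eq:key}
\sigma\big((v,w)+h\big)=\ip{z+\Psi h}{M(z+\Psi h)}=\sigma_T(x)+\sigma(h).
\end{equation}

(a) Let $x=(u,\Delta_1u)$. On $[0,T]$ we have $v=u$, and hence
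$\Delta_1v=\Delta_1u=w$. Thus \eqref{eq:key} applies to
$h=(0,\Delta_1v-w)\in\Lt$. By \eqref{eq:iqc1} and \eqref{eq:sign},
\[
\sigma_T(x)=\sigma(v,\Delta_1v)-\sigma(0,\Delta_1v-w)\ge0 .
\]

(b) Let $x=(\Delta_2u,u)$. On $[0,T]$ we have $w=u$, and hence
$\Delta_2w=\Delta_2u=v$. Thus \eqref{eq:key} applies to
$h=(\Delta_2w-v,0)\in\Lt$. By \eqref{eq:iqc2} and \eqref{eq:sign},
\[
\sigma_T(x)=\sigma(\Delta_2w,w)-\sigma(\Delta_2w-v,0)
\le-\epsilon\|w\|^2\le-\epsilon\|u\|_T^2 .\qedhere
\]
\end{proof}

The last sentence of Theorem~\ref{thm:main} is Theorem~2 of \citet{CS17}.

\begin{remark}
By \eqref{eq:sign} and \eqref{eq:key}, the part of $(v,w)$ after time $T$ is a
saddle point, of value zero, for the game of \citet{Seiler15}. This explains
why the game can be avoided. Its saddle point is given by the formula
\eqref{eq:cont}, and testing the IQC at that one signal is enough.
\end{remark}

\section{Role of the hypotheses}\label{sec:ex}

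The bounded causal inverse cannot be dropped. \citet[Section~5]{CS17}
illustrate this numerically with
\[
\Psi=\begin{bmatrix}2&0\\1&\frac{s-2}{s+1}\end{bmatrix},\qquad
M=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad \Delta_2u=\tfrac12u ,
\]
and their example can be checked by hand. The multiplier is positive-negative,
since $\Pi_{11}=3$ and $\Pi_{22}(j\omega)=-(\omega^2+4)/(\omega^2+1)$. We have
$\Psi(\Delta_2u,u)=\big(u,\frac32\frac{s-1}{s+1}u\big)$, and
$\frac{s-1}{s+1}$ is all-pass, so \eqref{eq:iqc2} holds with $\epsilon=5/4$.
This all-pass filter maps $u(t)=e^t$ to $e^{-t}$. For that input,
\[
\sigma_T(\Delta_2u,u)=\int_0^T\Big(e^{2t}-\tfrac94e^{-2t}\Big)dt,
\]
which is positive for large $T$. Hence (b) fails.

Nor can \eqref{eq:sign} be dropped, as a delay example like that in
\citet[Section~2.1.3]{Megretski10} shows. Take $\Psi=I$ and
$\Pi=M=\operatorname{diag}(-1,1)$, and let $\Delta_1=\Delta_2$ be twice the
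unit delay. Then $\sigma(u,\Delta_1u)=3\|u\|^2$ and
$\sigma(\Delta_2u,u)=-3\|u\|^2$, so both IQCs hold. For $T\le1$, however,
$\sigma_T(u,\Delta_1u)=-\|u\|_T^2$ and $\sigma_T(\Delta_2u,u)=\|u\|_T^2$.
Hence (a) and (b) both fail.

\section{Graph separation without factorization}\label{sec:stab}

\subsection{Stability result}

Consider the feedback interconnection
\begin{equation}\label{eq:loop}
e_1=\Delta_2e_2+r_1,\qquad e_2=\Delta_1e_1+r_2,
\end{equation}
and write $e=(e_1,e_2)$ and $r=(r_1,r_2)$. For rational positive-negative
multipliers, \citet[Corollary~2]{CS17} deduce its stability from
well-posedness, \eqref{eq:iqc1} and \eqref{eq:iqc2}. They combine their main
theorem with the existence of a $J$-spectral factorization \citep{Seiler15}
and the separation theorem of \citet{Teel96}.

The factorization can be bypassed. In the proof of Theorem~\ref{thm:main},
$\Psi^{-1}$ served only to continue $x$ beyond $T$ in a way that removes cross
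terms, and such a continuation can be obtained from $\Pi$ itself. Let $K$ be
the bounded self-adjoint operator on $\Lt^{m+l}$ with $\sigma(x)=\ip{x}{Kx}$.

\begin{lemma}\label{lem:ext}
Suppose that, for some $\delta>0$ and all $v\in\Lt^m$ and $w\in\Lt^l$,
\begin{equation}\label{eq:strict}
\sigma(v,0)\ge\delta\|v\|^2\quad\text{and}\quad\sigma(0,w)\le-\delta\|w\|^2 .
\end{equation}
Put $\kappa=1+\|K\|/\delta$. For every $T>0$ there is a linear map
$E_T:\Le^{m+l}\to\Lt^{m+l}$ such that $E_Tx$ agrees with $x$ on $[0,T]$,
$\|E_Tx\|\le\kappa\|x\|_T$, and
\begin{equation}\label{eq:key2}
\sigma(E_Tx+h)=\sigma(E_Tx)+\sigma(h)
\end{equation}
for every $h\in\Lt^{m+l}$ that vanishes on $[0,T]$.
\end{lemma}

\begin{proof}
The construction is given in Appendix~\ref{app:ext}.
\end{proof}

\begin{theorem}\label{thm:stab}
Let $\Pi$ be a multiplier, not necessarily rational, satisfying
\eqref{eq:sign}. Let $\Delta_1$ and $\Delta_2$ be bounded and causal, and
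satisfy \eqref{eq:iqc1} and \eqref{eq:iqc2} for some $\epsilon>0$. Then there
is a constant $c$ such that all $e,r\in\Le$ related by \eqref{eq:loop} satisfy
\[
\|e\|_T\le c\,\|r\|_T\qquad\text{for all }T>0 .
\]
In particular, the interconnection is stable if it is well-posed.
\end{theorem}

\begin{proof}
We first make the signs strict by a standard perturbation
\citep[cf.][]{CHL12,Seiler15}. Let $\gamma\ge1$ bound the gains of both
systems, put $\delta=\epsilon/(2\gamma^4)$, and add
$\delta\operatorname{diag}(\gamma^2I_m,-I_l)$ to $\Pi$. The left side of
\eqref{eq:iqc1} does not decrease, and that of \eqref{eq:iqc2} increases by at
most $\delta\gamma^4\|u\|^2=\frac{\epsilon}{2}\|u\|^2$. After halving
$\epsilon$, we may therefore assume \eqref{eq:strict}.

Fix $T$, and put $x_1=(e_1,\Delta_1e_1)$ and $x_2=(\Delta_2e_2,e_2)$, so that
$x_1-x_2=(r_1,-r_2)$. Repeat steps (a) and (b) of the proof of
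Theorem~\ref{thm:main} with $(v,w)=E_Tx$, using \eqref{eq:key2} in place of
\eqref{eq:key}. This gives
\[
\sigma(E_Tx_1)\ge0,\qquad \sigma(E_Tx_2)\le-\epsilon\|e_2\|_T^2 .
\]
Subtracting, we obtain
\[
\epsilon\|e_2\|_T^2\le\ip{E_T(x_1-x_2)}{KE_T(x_1+x_2)}
\le\kappa^2\|K\|\,\|r\|_T\big(\|r\|_T+2\|x_2\|_T\big).
\]
Since $\Delta_2$ is bounded and causal,
$\|x_2\|_T^2\le(1+\gamma^2)\|e_2\|_T^2$. Hence
\[
\|x_2\|_T^2\le c_0\|r\|_T\big(\|r\|_T+2\|x_2\|_T\big),\qquad
c_0=(1+\gamma^2)\kappa^2\|K\|/\epsilon .
\]
Solving this quadratic inequality gives $\|x_2\|_T\le(2c_0+1)\|r\|_T$. As
$e=x_2+(r_1,0)$, we may take $c=2c_0+2$.
\end{proof}

\subsection{Discussion}

The homotopy result for two nonlinear systems in \citet[Corollary~1]{CS17}
assumes well-posedness and the two IQCs for $\tau\Delta_1$ and $\tau\Delta_2$,
for every $\tau\in[0,1]$; see also \citet{KL24} for a soft IQC theorem for two
nonlinear systems. At $\tau=0$ these IQCs give \eqref{eq:sign}, and at
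$\tau=1$ they are \eqref{eq:iqc1} and \eqref{eq:iqc2}.
Theorem~\ref{thm:stab} therefore contains both Corollary~1 and Corollary~2 of
that paper.

Carrasco and Seiler conclude that, for rational multipliers, this homotopy
gives no advantage over graph separation. Theorem~\ref{thm:stab} extends their
conclusion to bounded measurable multipliers. It says nothing about
multipliers that violate \eqref{eq:sign}, some of which the theorem of
\citet{MR97} admits when one system is linear and time-invariant.

\section{Conclusion}\label{sec:concl}

For a multiplier satisfying the sign conditions \eqref{eq:sign} and a factor
with a bounded causal inverse, the doubly-hard property follows from the single
identity \eqref{eq:key}. This identity replaces the two bounds by game values
and the evaluation of the game in the original proof. Under the same sign
conditions, its counterpart \eqref{eq:key2} gives the stability result for
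two bounded causal systems with neither a homotopy nor a factorization.

\appendix
\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

This appendix is needed only for Theorem~\ref{thm:stab}. We use the theorem of
\citet{LM54}: if $a$ is a bounded bilinear form on a real Hilbert space and
$a(f,f)\ge\delta\|f\|^2$ for some $\delta>0$ and all $f$, then every bounded
linear functional equals $a(f,\cdot)$ for exactly one $f$. The change of sign
that makes it applicable is standard for saddle-point problems, and appears,
for example, in the proof of \citet[Theorem~3.2]{Megretski10}.

Let $\mathcal F$ be the closed subspace of signals in $\Lt^{m+l}$ that vanish
on $[0,T]$. The isometry $J(v,w)=(v,-w)$ maps $\mathcal F$ onto itself. Define
$a(f,h)=\ip{Kf}{Jh}$ on $\mathcal F$. For $f=(v,w)$ the mixed terms cancel,
because $K$ is self-adjoint, and \eqref{eq:strict} gives
\[
a(f,f)=\sigma(v,0)-\sigma(0,w)\ge\delta\|f\|^2 .
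\]
So for each $x\in\Le^{m+l}$ there is exactly one $f\in\mathcal F$ with
\[
\ip{Kf}{Jh}=-\ip{KP_Tx}{Jh}\qquad\text{for all }h\in\mathcal F .
\]
By uniqueness, $f$ depends linearly on $x$. Taking $h=f$ gives
$\delta\|f\|\le\|K\|\,\|x\|_T$.

Put $E_Tx=P_Tx+f$. This signal agrees with $x$ on $[0,T]$ and has norm at most
$\kappa\|x\|_T$. Since $J\mathcal F=\mathcal F$, we have $\ip{KE_Tx}{h}=0$ for
every $h\in\mathcal F$. Expanding $\sigma(E_Tx+h)$ now gives
\eqref{eq:key2}.\qed

\end{document}
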